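# Almost Sure Convergence and Exact Rates of a Learning-Rate-Free Generalized Eigenvector Algorithm With Elliptical Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gao's learning-rate-free algorithm for the first generalized eigenvector of a positive definite pencil was analyzed through a deterministic surrogate. We prove convergence of the online algorithm itself, for two independent i.i.d. real input streams with bounded positive densities and finite moments of all orders. If both forgetting factors equal one, the weight vector converges almost surely to a first generalized eigenvector from every nonzero initial value. If both are fixed below one, the covariance estimates keep fluctuating, yet the same conclusion holds for the normalized weight vector when the inputs are elliptical, for example Gaussian. In this second setting, for a simple largest eigenvalue, we find the exact convergence rate and a sharp threshold for the rate $k^{-1/2}$. A counterexample shows that ellipticity cannot simply be dropped. For the deterministic surrogate, we prove linear convergence of the unnormalized weight vector, with repeated eigenvalues allowed, whenever the initial vector has a component in the leading eigenspace.

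**Index Terms**—Almost sure convergence, forgetting factor, generalized eigenvector, learning rate, online estimation.

## I. Introduction

Beamforming, source separation and discriminant analysis all lead to the generalized eigenvalue problem

$$R_yw=\lambda R_xw, \tag{1}$$

where $R_y,R_x\in\mathbb R^{n\times n}$ are symmetric positive definite. A nonzero solution for the largest $\lambda$ is called a first generalized eigenvector. The matrices are often unknown covariances, so this vector must be estimated as samples arrive.

Most online methods use a prescribed learning rate. Chatterjee and Roychowdhury [2] studied neural algorithms of this kind by stochastic approximation. Gen-Oja [3] attains squared error $\tilde O(1/k)$ with high probability for bounded samples, using steps that depend on the eigengap. Li and Jordan [4] analyze a scaled-gradient method with a chosen step size. For $R_x=I$, Pham, Rinaldo and Sarkar [5] avoid knowledge of the gap by averaging iterates under prescribed schedules. Lu, Diakonikolas and Wang [6] give parameter-free methods for a known symmetric matrix.

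Other algorithms use exponentially weighted covariance estimates. They are commonly studied by the deterministic discrete-time (DDT) method, which substitutes the true matrices for these estimates [7], [8]. Gao [1] proposed such an algorithm with no learning rate. The main result there, [1, Theorem 4], states that the normalized DDT iterate tends to $\pm v_1$, the first generalized eigenvector, if the eigenvalues are distinct and $w^T(0)R_xv_1\ne0$. It gives no rate and does not cover the algorithm driven by samples.

Does the online algorithm itself converge? With forgetting factors below one, the covariance estimates are inconsistent and no decreasing gain is supplied, so one might expect a permanent error. For elliptical inputs the error nevertheless vanishes. Inverting a random covariance estimate produces an outward drift that the DDT system lacks. The squared weight norm then grows linearly, which creates a step size of order $1/k$. Norm growth is known to tune gradient descent on scale-invariant functions [9], and the Oja-RLS rule has computed gains of order $1/k$ [10]. To our knowledge, no almost sure convergence theorem was known for the online algorithm of [1].

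Our contributions are listed below. Items 2)–4) assume two independent i.i.d. streams with bounded positive densities and all moments finite.

1) The unnormalized DDT iterate converges at an exact linear rate whenever its initial leading component is nonzero. Eigenvalues may repeat (Theorem 1).

2) The online algorithm converges in direction almost surely from **every** nonzero initial vector. This holds when both forgetting factors equal one, and for elliptical inputs when both are below one (Theorem 4).

3) In the latter case, if the largest eigenvalue is simple, we determine the exact rate, which has three regimes (Theorem 5).

4) For every pencil with a simple largest eigenvalue, some non-elliptical input makes convergence to $\pm v_1$ fail almost surely whenever both factors are below one (Theorem 6).

Section II fixes notation, Section III treats the DDT system, and Section IV describes the online algorithm. Section V proves its convergence and Section VI finds the rate. Section VII gives the counterexample, and Section VIII concludes.

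## II. Preliminaries and Learning Algorithm

### A. Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|w\|_{R_x}^2=w^TR_xw$. The standard basis is $e_1,\dots,e_n$, and $\operatorname{sgn}0=1$. Positive constants $c,C$ may change from line to line. For random sequences, $O(\cdot)$ holds almost surely (a.s.), with a constant that may depend on the sample path. The number $\epsilon>0$ is arbitrarily small.

### B. Generalized Eigen-Decomposition

Choose $V=[v_1,\dots,v_n]$ with $V^TR_xV=I$ and $V^TR_yV=\Lambda=\operatorname{diag}(\lambda_i)$, where

$$\lambda_1=\dots=\lambda_q>\lambda_{q+1}\ge\dots\ge\lambda_n>0 .$$

We assume $q<n$, since otherwise every vector solves (1). Put $\mathcal V=\operatorname{span}(v_1,\dots,v_q)$. For a weight vector $w(k)\neq0$, define

$$z_k=V^{-1}w(k),\quad s_k=|z_k|^2=\|w(k)\|_{R_x}^2,\quad u_k=z_k/|z_k|,\quad \rho_k=u_k^T\Lambda u_k .$$

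The coordinates of $z_k$ and $u_k$ are $z_{k,i}$ and $u_{k,i}$.

### C. Learning Algorithm

For positive definite $A,B$ and $z\ne0$, let

$$g(A,B,z)=\frac{B^{-1}Az}{z^TAz}-\frac{z}{z^TBz}.$$

The DDT system of [1] is

$$w(k+1)=w(k)+g(R_y,R_x,w(k)),\qquad k\ge0. \tag{2}$$

For $c,c'>0$ and $t\ne0$ we have

$$g(cA,c'B,tz)=\frac{g(A,B,z)}{c't},\qquad z^TBg(A,B,z)=0. \tag{3}$$

In particular, $z+g(A,B,z)\neq0$. Since $|Au|^2\le\|A\|\,u^TAu$, we also have

$$|g(A,B,u)|\le\|B^{-1}\|\Big(1+\sqrt{\|A\|\|A^{-1}\|}\Big),\qquad |u|=1. \tag{4}$$

## III. Linear Convergence of the DDT System

In coordinates, (2) reads

$$z_{k+1,i}=m_{k,i}z_{k,i},\qquad m_{k,i}=1+\frac{\lambda_i/\rho_k-1}{s_k}. \tag{5}$$

Let $J$ be the set of $i>q$ such that $z_{k,i}\ne0$ for all $k$.

**Theorem 1:** Suppose that the $R_x$-orthogonal projection of $w(0)$ onto $\mathcal V$ is nonzero. Then the iterates (2) converge to a finite positive multiple $w_\infty$ of this projection. If $J$ is empty, they are eventually constant. Otherwise,

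$$\lim_{k\to\infty}\|w(k)-w_\infty\|_{R_x}^{1/k}=\max_{i\in J}\left|1-\frac{1-\lambda_i/\lambda_1}{\|w_\infty\|_{R_x}^2}\right|<1 .$$

*Proof:* Let $\nu_k=|\Lambda u_k/\rho_k-u_k|^2$. Then

$$s_{k+1}=s_k+\nu_k/s_k,\qquad z_k^T\Lambda z_{k+1}=\rho_k(s_k+\nu_k).$$

If $s_k\ge1$, the second quantity is at least $\rho_ks_{k+1}$. The Cauchy–Schwarz inequality then gives $s_{k+1}/\rho_{k+1}\le s_k/\rho_k$. Hence the nondecreasing sequence $s_k$ either stays below one, or is bounded by $\lambda_1s_M/\rho_M$, where $M$ is the first index with $s_M\ge1$. Thus $s_k\uparrow s_\infty<\infty$.

The first $q$ coordinates share the multiplier $m_{k,1}\ge1$. They are bounded and not all zero, so $\prod_k m_{k,1}$ converges. Therefore $\rho_k\to\lambda_1$ and $t_k:=\sum_{i>q}z_{k,i}^2\to0$. This proves convergence and settles the case of empty $J$.

For $i\in J$ we have $m_{k,i}\to m_i:=1-(1-\lambda_i/\lambda_1)/s_\infty<1$. Also $m_i\ge-1$, because $z_{k,i}\to0$.

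Suppose $m_i=-1$ for some $i\in J$. Coordinates with $|m_j|<1$ are then negligible compared with $z_{k,i}$, so $t_{k+1}/t_k\to1$. Since $\nu_k\ge ct_k$ eventually, we get $(s_\infty-s_k)/t_k\to\infty$. On the other hand, $1/\rho_k-1/\lambda_1=O(t_k)$. Hence, for large $k$,

$$s_k(m_{k,i}+1)=\lambda_i(1/\rho_k-1/\lambda_1)-2(s_\infty-s_k)<0 .$$

Then $|z_{k,i}|$ eventually increases, a contradiction.

Consequently $t_k^{1/(2k)}\to\max_{i\in J}|m_i|<1$. The first $q$ coordinates differ from their limits by $O(\sum_{j\ge k}t_j)$, which decays at a faster exponential rate than $\sqrt{t_k}$. ∎

This also closes a gap in [1]. Equations (45) and (56) there infer that an infinite product vanishes because its factors lie in $(0,1)$. Those factors are $1-O(k^{-2})$, so the inference fails.

## IV. Online Version of the Algorithm

For $k\ge1$ and forgetting factors $\alpha_1,\alpha_2\in(0,1]$, Algorithm 1 of [1] is

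$$\begin{aligned}
\hat R_y(k)&=\alpha_1\hat R_y(k-1)+y(k)y^T(k),\\
\hat R_x(k)&=\alpha_2\hat R_x(k-1)+x(k)x^T(k),\\
w(k+1)&=w(k)+g(\hat R_y(k),\hat R_x(k),w(k)).
\end{aligned} \tag{6}$$

The inverse of $\hat R_x(k)$ is maintained by rank-one updates starting from $\hat R_x^{-1}(0)$. The following assumption is in force from now on.

**Assumption 1:** The sequences $x(k)$ and $y(k)$ are each i.i.d. and are independent of one another, with $E[xx^T]=R_x$ and $E[yy^T]=R_y$. Both laws have bounded, everywhere positive densities and finite moments of all orders. The positive definite matrices $\hat R_x(0),\hat R_y(0)$ and the vector $w(1)\ne0$ are fixed but arbitrary.

We call $x$ *elliptical* if the law of $R_x^{-1/2}x$ is orthogonally invariant, and likewise for $y$. Centered Gaussian inputs are elliptical and satisfy the density and moment conditions.

Put $x_k=V^Tx(k)$, $y_k=V^Ty(k)$, $A_k=V^T\hat R_y(k)V$ and $B_k=V^T\hat R_x(k)V$. Then $E[x_kx_k^T]=I$, $E[y_ky_k^T]=\Lambda$, and (6) becomes

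$$z_{k+1}=z_k+g_k(z_k),\qquad g_k=g(A_k,B_k,\cdot). \tag{7}$$

Ellipticity means that $x_k$, respectively $\Lambda^{-1/2}y_k$, has an orthogonally invariant law.

## V. Convergence Characteristic Analysis

### A. Analysis Preliminary

Extend the i.i.d. samples to all integer times. Let $\mathcal F_k$ be generated by the samples up to time $k$, and write $E_k=E[\,\cdot\mid\mathcal F_k]$. All events below are determined by the samples. The vector $z_k$ is predictable, that is, $\mathcal F_{k-1}$-measurable.

Call a random sequence *tempered* if it is bounded in $L^p$ for every finite $p$. Sums, products and conditional expectations preserve this property. The symbol $K_k\ge1$ denotes a tempered sequence that may change from line to line. By the Borel–Cantelli lemma, $K_k=O(k^\epsilon)$.

For martingale differences $\xi_j$ and $p\geq2$, the Burkholder and Minkowski inequalities give $\|\sum_j\xi_j\|_{L^p}^2\le C_p\sum_j\|\xi_j\|_{L^p}^2$ [11]. Thus, if $\xi_k$ is tempered, so is $k^{-1/2}\sum_{j=1}^k\xi_j$. For $\beta>1/2$, the series $\sum k^{-\beta}\xi_k$ then converges a.s., and $m^{\beta-1/2}\sum_{k\ge m}k^{-\beta}\xi_k$ is tempered.

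The next lemma is a scalar variant of the trap-avoidance results in [12]–[14]. We prove it in the form needed here.

**Lemma 1:** Let $\beta>1/2$, let $X_k$ be real and predictable, and let $\xi_k$ be tempered martingale differences. Suppose

$$X_{k+1}=(1+\theta_k)X_k+k^{-\beta}\xi_k+r_k,\qquad\theta_k\ge0 .$$

1) Almost surely on the event that $X_k$ is bounded and $\sum|r_k|<\infty$, the sequence $X_k$ converges and $\sum\theta_k|X_k|<\infty$.

2) Suppose $E_{k-1}\xi_k^2\ge\chi_k^2/K_k$ with random $\chi_k\in[0,1]$. Let $H$ be an event on which $X_k\to0$ and $\liminf\chi_k>0$. If $1_H\,m^{\beta-1/2}\sum_{k\ge m}|r_k|\to0$ in probability, then $P(H)=0$.

*Proof:* With $\omega_k=\operatorname{sgn}X_k$,

$$|X_{k+1}|\ge|X_k|+\theta_k|X_k|+k^{-\beta}\omega_k\xi_k-|r_k|. \tag{8}$$

In the setting of 1), summing (8) gives $\sum\theta_k|X_k|<\infty$. The recursion then shows that $X_k$ converges.

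For 2), put $Y_m=m^{\beta-1/2}\sum_{k\ge m}k^{-\beta}\omega_k\xi_k$, which is tempered. On $H$, (8) gives $Y_m\le m^{\beta-1/2}\sum_{k\ge m}|r_k|$. Hence $E[Y_m^+1_H]\to0$.

Choose $H_m\in\mathcal F_{m-1}$ with $P(H\triangle H_m)\to0$. Since $E[Y_m1_{H_m}]=0$, we get $E[Y_m1_H]\to0$, and thus $E[|Y_m|1_H]\to0$. Boundedness in $L^4$ now yields $E[Y_m^21_{H_m}]\to0$. But orthogonality and the Cauchy–Schwarz inequality give

$$E[Y_m^21_{H_m}]=m^{2\beta-1}\sum_{k\ge m}k^{-2\beta}E[\xi_k^21_{H_m}]\ge c\inf_{k\ge m}\frac{(E[\chi_k1_{H_m}])^2}{EK_k}.$$

If $P(H)>0$, the right side has a positive lower limit by Fatou's lemma. This is a contradiction. ∎

We consider two cases, in which the weight norm behaves differently.

*Case 1:* $\alpha_1=\alpha_2=1$.

*Case 2:* $0<\alpha_1,\alpha_2<1$.

### B. Convergence Analysis in Case 1

**Theorem 2:** In Case 1, under Assumption 1, $w(k)$ converges a.s. to a nonzero vector in $\mathcal V$.

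*Proof:* Write $\bar A_k=A_k/k$ and $\bar B_k=B_k/k$. Define the matrix pairs

$$S_k=(\bar A_k-\Lambda,\bar B_k-I),\qquad W_k=(y_ky_k^T-\Lambda,\,x_kx_k^T-I).$$

Then $\sqrt k|S_k|$ is tempered, and for $k\ge2$,

$$S_k=(1-1/k)S_{k-1}+W_k/k,\qquad z_{k+1}=z_k+G_k/k, \tag{9}$$

where $G_k=g(\bar A_k,\bar B_k,z_k)$.

We first control the norm. For $t_k=z_k^T\bar B_{k-1}z_k$, (3) gives

$$t_{k+1}=t_k(1+\eta_k/k)+k^{-2}G_k^T\bar B_kG_k,\qquad \eta_k=\frac{(x_k^Tu_k)^2}{u_k^T\bar B_{k-1}u_k}-1 .$$

Here $\eta_k$ equals the tempered martingale difference $(x_k^Tu_k)^2-1$ up to $O(k^{-1/2+\epsilon})$. Thus $\sum\log(1+\eta_k/k)$ converges, and $\inf t_k>0$. It follows that $G_k=O(1)$, so $\log t_k$ converges. Hence $s_k\to s_\infty\in(0,\infty)$ a.s.

Let $f=g(\Lambda,I,\cdot)$. Let $\dot g(S,z)$ be the derivative of $g$ in its matrix arguments at $(\Lambda,I)$, in the direction $S$. Taylor's formula gives

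$$z_{k+1}=z_k+\frac{f(z_k)+\dot g(S_{k-1},z_k)}{k}+O(k^{-2+\epsilon}). \tag{10}$$

Since $2f(z)=\nabla\log(z^T\Lambda z/|z|^2)$,

$$\log\rho_{k+1}=\log\rho_k+2|f(z_k)|^2/k+O(k^{-3/2+\epsilon}).$$

Therefore $\sum|f(z_k)|^2/k<\infty$.

Fix $i\le q$. Then $f_i(z)=\theta(z)z_i$, where $\theta(z)=\lambda_1/(z^T\Lambda z)-1/|z|^2\ge0$. Define

$$\phi(S,z)=\frac{e_i^T\dot g(S,z)}{1+\theta(z)},\qquad X_k=z_{k,i}+\phi(S_{k-1},z_k).$$

The function $\phi$ is linear in $S$ and smooth in $z$, and $X_k-z_{k,i}\to0$. By (9) and (10),

$$X_{k+1}=\Big(1+\frac{\theta(z_k)}k\Big)X_k+\frac{\phi(W_k,z_k)}k+r_k,\qquad r_k=O\Big(\frac{|S_k||f(z_k)|}{k}+k^{-2+\epsilon}\Big).$$

Moreover,

$$\sqrt m\sum_{k\ge m}\frac{|S_k||f(z_k)|}k\le\Big(m\sum_{k\ge m}\frac{|S_k|^2}k\Big)^{1/2}\Big(\sum_{k\ge m}\frac{|f(z_k)|^2}k\Big)^{1/2}.$$

The first factor is bounded in $L^2$ and the second tends to zero a.s. So $\sum|r_k|<\infty$ a.s., and $\sqrt m\sum_{k\ge m}|r_k|\to0$ in probability.

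The events $\Omega_L=\{L^{-1}\le s_k\le L\text{ for all }k\}$ increase to an event of probability one. On $\Omega_L$, the noise agrees with the tempered martingale difference $\xi_k=\phi(W_k,z_k)1_{\{L^{-1}\le s_k\le L\}}$.

If $z_i=0$, the part of $\phi(W_k,z)$ that depends on $y_k$ is a positive multiple of $y_{k,i}\,y_k^Tz$. It is centered, a.s. nonzero, and independent of the other part. Hence the continuous function $E\phi(W_k,z)^2$ is positive at such $z$. By compactness, Lemma 1 applies with $\beta=1$, $\chi_k^2=\min(1,E_{k-1}\xi_k^2)$ and $H=\Omega_L\cap\{X_k\to0\}$.

Thus a.s. each $z_{k,i}$, $i\le q$, has a nonzero limit, and $\sum\theta(z_k)/k<\infty$. The latter forces $\rho_k\to\lambda_1$ along a subsequence. Since $\sum_{i>q}z_{k,i}^2=s_k-\sum_{i\le q}z_{k,i}^2$ converges, its limit is zero. ∎

### C. Convergence Analysis in Case 2

This case needs four lemmas. Define the stationary matrices and the mean update by

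$$A_k^*=\sum_{j\le k}\alpha_1^{k-j}y_jy_j^T,\quad B_k^*=\sum_{j\le k}\alpha_2^{k-j}x_jx_j^T,\quad g_k^*=g(A_k^*,B_k^*,\cdot),\quad h=Eg_0^* .$$

For $L\geq1$, let $\mathcal K_L$ be the set of pairs with $L^{-1}I\preceq A,B\preceq LI$. For a vector field $F$, put $\|F\|_\circ=\max_{|u|=1}(|F(u)|+\|\nabla F(u)\|)$. Conditional expectations of fields are taken by integrating out future samples, so predictable arguments may be substituted into them.

The first lemma uses the classical martingale decomposition of [15], [16].

**Lemma 2:** The fields

$$\Psi_k=\sum_{j\ge k}(E_{k-1}g_j-h),\qquad D_k=\sum_{j\ge k}(E_kg_j-E_{k-1}g_j)$$

are well defined, and

$$g_k=h+D_k+\Psi_k-\Psi_{k+1},\qquad E_{k-1}D_k=0. \tag{11}$$

The sequences $\|A_k^{\pm1}\|$, $\|B_k^{\pm1}\|$, $\|g_k\|_\circ$, $\|\Psi_k\|_\circ$ and $\|D_k\|_\circ$ are tempered, uniformly over $(A_0,B_0)\in\mathcal K_L$. Their stationary (starred) versions are also tempered, and $\|D_k-D_k^*\|_\circ\to0$ in every $L^p$.

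*Proof:* Minkowski's inequality handles $\|A_k\|$. For a unit vector $e$, boundedness of the density gives $P(|e^Ty_1|\le t)\le CtR^{n-1}+C/R$ for every $R>0$. Taking $R=t^{-1/n}$ bounds this by $Ct^{1/n}$.

Let $Y$ have $n$ consecutive samples as columns. Its least singular value is at least $n^{-1/2}$ times the least distance from a column to the span of the others. Therefore $P(\lambda_{\min}(YY^T)\le t)\le Ct^{1/(2n)}$.

For $k\ge mn$, we have $A_k\succeq\alpha_1^{mn}YY^T$ for each of the last $m$ disjoint blocks. By independence,

$$P(\lambda_{\min}(A_k)\le t)\le C_mt^{m/(2n)}.$$

For $k<mn$, we have $A_k\succeq\alpha_1^{mn}A_0$. Since $m$ is arbitrary, $\|A_k^{-1}\|$ is tempered. The same argument covers $B_k$, $A_k^*$ and $B_k^*$.

On the convex set $\mathcal K_L$, the map $(A,B)\mapsto g(A,B,\cdot)$ is bounded and Lipschitz in $\|\cdot\|_\circ$, with constants polynomial in $L$. For $j\ge k$, form $A_j',B_j',g_j'$ from the starred quantities by replacing the samples before time $k$ with an independent copy. Then $E_{k-1}g_j'=h$ and

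$$A_j-A_j'=\alpha_1^{j-k+1}(A_{k-1}-A_{k-1}'),$$

with a similar identity for $B$. Put $\alpha=\max(\alpha_1,\alpha_2)$. By Hölder's inequality, $\|E_{k-1}g_j-h\|_\circ$ has $L^p$ norm at most $C_p\alpha^{j-k}$.

Summing gives the bounds on $\Psi_k$ and $D_k$, and (11) follows from the definitions. The starred case is identical. Finally, $\|g_j-g_j^*\|_\circ$ has $L^p$ norm at most $C_p\alpha^j$, which gives the last claim. ∎

Define

$$a=E\big[((B_0^*)^{-1})_{11}\big],\qquad b=E\big[1/(B_0^*)_{11}\big],\qquad d=a-b. \tag{12}$$

**Lemma 3:** If $x$ is elliptical, then $a>b>0$ and

$$h(z)=aE\Big[\frac{A_0^*z}{z^TA_0^*z}\Big]-\frac{bz}{|z|^2},\qquad z^Th(z)=d. \tag{13}$$

If $y$ is also elliptical, the expectation in (13) equals $\Lambda z/(z^T\Lambda z)$.

*Proof:* Orthogonal invariance gives $E[(B_0^*)^{-1}]=aI$ and $E[1/(z^TB_0^*z)]=b/|z|^2$. Independence of the streams yields (13).

For positive definite $B$, we have $B_{11}(B^{-1})_{11}\ge1$, with strict inequality if $B_{21}\ne0$. Since $x_0$ has a density, $(B_0^*)_{21}\ne0$ a.s. Hence $a>b$.

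If $y$ is elliptical, reflect $\Lambda^{-1/2}y_j$ in the line spanned by $\Lambda^{1/2}z$. This shows that $E[y_j\mid z^Ty_j]=\Lambda z\,(z^Ty_j)/(z^T\Lambda z)$. Conditioning on all the variables $z^Ty_j$ proves the last claim. ∎

**Lemma 4:** If $x$ is elliptical, then $s_k=2dk+O(k^{1/2+\epsilon})$ a.s.

*Proof:* By (3) and (7),

$$s_{k+1}=s_k+2u_k^Tg_k(u_k)+\frac{|g_k(u_k)|^2}{s_k},\qquad |u_{k+1}-u_k|\le\frac{2|g_k(u_k)|}{s_k}. \tag{14}$$

Insert (11) and (13). Replacing $u_k^T\Psi_{k+1}(u_k)$ by $u_{k+1}^T\Psi_{k+1}(u_{k+1})$ costs at most $K_k/s_k$, and the $\Psi$ terms then telescope. The terms $u_k^TD_k(u_k)$ are tempered martingale differences. Thus

$$|s_{k+1}-s_1-2dk|\le\sqrt k\,K_k+\sum_{j=1}^k\frac{K_j}{s_j}. \tag{15}$$

The moment bounds are uniform over $z_1\ne0$ and $(A_0,B_0)\in\mathcal K_L$. By (15), it suffices to show that $\mathcal G=\{\liminf s_k/k>0\}$ has probability one.

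*Step 1: Large initial norm.* Put

$$N_k=\sqrt kK_k+\sum_{j=1}^k\frac{K_j}{1+d(j-1)},\qquad T=\sup_k(N_k-dk)^+ .$$

Since $EN_k^6\le Ck^3$, we have $ET\le\sum_kEN_k^6/(dk)^5\le C_L$. If $s_1\ge R_L:=2+4C_L$, then $P(T\le s_1/2)\ge1/2$. On that event, induction in (15) gives $s_k\ge s_1/2+d(k-1)$ for all $k$. Hence $P(\mathcal G)\ge1/2$.

*Step 2: Small initial norm.* Let $s_1<R_L$. Choose a unit vector $e\perp u_1$ and a large number $M$. Let $m=O(\log M)$ be the least integer with $\alpha_1^{m-1}(M+2)^2\le1$. Let $e_{[j]}$ run cyclically through the standard basis, and consider the event

$$|y_1-u_1-Me|\le\tfrac12,\qquad |y_j-e_{[j]}|\le\tfrac1{2\sqrt n}\ \ (2\le j\le m),\qquad |x_j-e_{[j]}|\le\tfrac1{2\sqrt n}\ \ (1\le j\le m).$$

For fixed $M$, its probability is bounded below uniformly in $u_1$ and $e$, because the densities are positive.

On this event, any $n$ consecutive near-basis samples have outer products summing to at least $I/4$. So there is $L'$, independent of $M$, such that $(A_m,B_m)\in\mathcal K_{L'}$ and

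$$\|A_j^{-1}\|,\ \|B_j^{\pm1}\|\le L',\qquad\|A_j\|\le L'M^2\qquad(1\le j\le m).$$

Also $e^TA_1u_1\ge(M-\frac12)/2-L$ and $u_1^TA_1u_1\le L+\frac94$. Thus $|g_1(u_1)|\ge cM-C$. Since $|z_2|\ge|g_1(u_1)|/\sqrt{R_L}-\sqrt{R_L}$, we get $s_2\ge cM^2$ for large $M$.

By (4) and (14), each later step up to time $m$ decreases $s_j$ by at most $CM$. Therefore

$$s_{m+1}\ge cM^2-CM\log M\ge R_{L'}$$

for a suitable $M=M(L)$. Restarting at time $m+1$ and using Step 1 gives $P(\mathcal G)\ge p_L>0$. Taking $p_L\le1/2$, this holds for all $z_1\ne0$ and $(A_0,B_0)\in\mathcal K_L$.

*Step 3: Probability one.* The triple $(A_k,B_k,z_{k+1})$ is a time-homogeneous Markov chain. Hence $P(\mathcal G\mid\mathcal F_k)\ge p_L$ whenever $(A_k,B_k)\in\mathcal K_L$. By Lemma 2 and Fatou's lemma, a.s. some $\mathcal K_L$ is visited infinitely often. Lévy's zero–one law gives $P(\mathcal G\mid\mathcal F_k)\to1_{\mathcal G}$, so $P(\mathcal G)=1$. ∎

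**Lemma 5:** If $y$ is elliptical, there is a tempered sequence $K_k$ such that, for all unit $u$ and all $e\perp u$,

$$E_{k-1}(e^TD_k(u))^2\ge|e|^2/K_k .$$

*Proof:* Take $|e|=1$, and put $\tau=e^T\Lambda^{-1}y_k/(e^T\Lambda^{-1}e)$ and $\zeta=\tau\,u^Ty_k$. The map $y_k\mapsto y_k-2\tau e$ is an orthogonal reflection of $\Lambda^{-1/2}y_k$, so it preserves the law. It fixes $u^Ty_k$ and changes the sign of $\zeta$. For $j\ge k$, it fixes $u^TA_ju$ and changes $A_ju$ by $-2\alpha_1^{j-k}\zeta e$.

Averaging over this reflection gives $E_{k-1}\zeta=0$ and

$$E_{k-1}[\zeta\,e^Tg_j(u)]=\alpha_1^{j-k}E_{k-1}\Big[\zeta^2\,\frac{e^TB_j^{-1}e}{u^TA_ju}\Big]\ge0 .$$

Summing over $j\geq k$ and keeping the first term, we obtain

$$E_{k-1}[\zeta\,e^TD_k(u)]\ge E_{k-1}\frac{\zeta^2}{\|A_k\|\|B_k\|}\ge\frac{(E|\zeta|)^2}{E_{k-1}[\|A_k\|\|B_k\|]}.$$

On the compact set of orthonormal pairs $(u,e)$, the quantity $E|\zeta|$ is bounded away from zero and $E\zeta^2$ is bounded. The Cauchy–Schwarz inequality completes the proof. ∎

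**Theorem 3:** In Case 2, under Assumption 1 and with both inputs elliptical, a.s. $\|w(k)\|_{R_x}^2/k\to2(a-b)$ and $w(k)/\|w(k)\|_{R_x}$ converges to a vector in $\mathcal V$.

*Proof:* The first claim follows from Lemma 4. Put $\Pi(u)=I-uu^T$ and

$$U_k=u_k+\frac{\Pi(u_k)\Psi_k(u_k)}{s_k},\qquad \xi_k=\min\Big(\frac k{s_k},\frac1d\Big)\Pi(u_k)D_k(u_k).$$

Then $U_k$ is predictable and $U_k-u_k=O(k^{-1+\epsilon})$. The $\xi_k$ are tempered martingale differences, and the minimum eventually equals $k/s_k$.

Expanding the normalization gives $u_{k+1}=u_k+\Pi(u_k)g_k(u_k)/s_k+O(k^{-2+\epsilon})$. By (14), replacing $(u_{k+1},s_{k+1})$ by $(u_k,s_k)$ in the correction term of $U_{k+1}$ costs $O(k^{-2+\epsilon})$. Hence (11) yields

$$U_{k+1}=U_k+\frac{\Pi(u_k)h(u_k)}{s_k}+\frac{\xi_k}k+O(k^{-2+\epsilon}). \tag{16}$$

So far only the ellipticity of $x$ has been used. With $y$ elliptical too, Lemma 3 turns (16) into

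$$U_{k+1,i}=\Big[1+\frac a{s_k}\Big(\frac{\lambda_i}{\rho_k}-1\Big)\Big]U_{k,i}+\frac{\xi_{k,i}}k+O(k^{-2+\epsilon}). \tag{17}$$

Lemma 5 with $e=\Pi(u_k)e_i$ gives

$$E_{k-1}\xi_{k,i}^2\ge\chi_{k,i}^2/K_k,\qquad \chi_{k,i}=\min(dk/s_k,1)\sqrt{1-u_{k,i}^2}. \tag{18}$$

For $i\le q$, apply Lemma 1 with $\beta=1$, $\theta_k=a(\lambda_1/\rho_k-1)/s_k\ge0$ and $H=\{U_{k,i}\to0\}$. On $H$ we have $\chi_{k,i}\to1/2$. So a.s. $u_{k,i}$ has a nonzero limit and $\sum\theta_k<\infty$.

Since $\sum1/s_k=\infty$, we get $\rho_k\to\lambda_1$ along a subsequence. The convergent sequence $\sum_{i\le q}u_{k,i}^2$ must therefore tend to one. ∎

### D. Analysis Conclusions and Remarks

Theorems 2 and 3 together give the main result.

**Theorem 4:** Let Assumption 1 hold. Suppose either that $\alpha_1=\alpha_2=1$, or that $\alpha_1,\alpha_2\in(0,1)$ and both inputs are elliptical. Then, for every $w(1)\ne0$, the normalized weight vector of the online algorithm (6) converges a.s. to a first generalized eigenvector. In particular, if $\lambda_1>\lambda_2$,

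$$\lim_{k\to\infty}w(k)/\|w(k)\|_{R_x}\in\{v_1,-v_1\}\quad\text{a.s.}$$

*Remark 1:* Compared with [1, Theorem 4], the conclusion now concerns the algorithm driven by samples. Neither distinct eigenvalues nor an initial component along $v_1$ is required.

*Remark 2:* In Case 2, the DDT system is not the average of the online algorithm. Its update is $R_x$-orthogonal to $w$ and its norm stays bounded. For elliptical $x$, the true mean update satisfies $z^Th(z)=a-b>0$. The direction then moves by only $O(k^{-1+\epsilon})$ per sample, so fixed forgetting factors do not maintain a fixed adaptation speed.

## VI. Exact Convergence Rate

Let $\lambda_1>\lambda_2$. For $i\ge2$, put

$$\varepsilon_i(k)=\operatorname{sgn}(u_{k,1})\,u_{k,i},\qquad \gamma_i=\frac{1-\lambda_i/\lambda_1}{2(1-b/a)},\qquad\sigma_i^2=\frac{E(e_i^TD_0^*(e_1))^2}{4d^2}.$$

The sum $\sum_{i\ge2}\varepsilon_i^2(k)$ is the squared sine of the $R_x$-angle between the lines spanned by $w(k)$ and $v_1$. Three rate regimes are familiar in stochastic approximation with prescribed steps $c/k$; see [17]. Here the algorithm generates the constant itself.

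**Theorem 5:** Under the assumptions of Theorem 3, let $\lambda_1>\lambda_2$ and $i\ge2$. Then $0<\sigma_i^2<\infty$, and the following hold.

1) If $\gamma_i<1/2$, then $k^{\gamma_i}\varepsilon_i(k)$ converges a.s. to a finite nonzero limit.

2) If $\gamma_i=1/2$, then $\sqrt{k/\log k}\,\varepsilon_i(k)\Rightarrow N(0,\sigma_i^2)$.

3) If $\gamma_i>1/2$, then $\sqrt k\,\varepsilon_i(k)\Rightarrow N(0,\sigma_i^2/(2\gamma_i-1))$.

Consequently, the angle is $O_P(k^{-1/2})$ **if and only if** $\lambda_2/\lambda_1<b/a$.

*Proof:* Lemmas 2 and 5 give $0<\sigma_i^2<\infty$. Write the multiplier in (17) as $1-\gamma_{k,i}/k$. By Theorem 3, $\gamma_{k,i}\to\gamma_i$.

Let $0<\beta<\min(\gamma_i,1/2)$ and $Z_k=k^\beta U_{k,i}$. Then $Z_{k+1}=(1-c_k/k)Z_k+\Delta_k$, where $c_k\to\gamma_i-\beta>0$ and $\sum\Delta_k$ converges a.s. With $T_k=\sum_{j\ge k}\Delta_j\to0$, this becomes

$$Z_{k+1}+T_{k+1}=(1-c_k/k)(Z_k+T_k)+(c_k/k)T_k .$$

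Thus $Z_k\to0$, that is,

$$U_{k,i}=o(k^{-\beta})\qquad\text{for all }\beta<\min(\gamma_i,1/2). \tag{19}$$

Put $\delta=\frac12\min(\gamma_2,\frac14)$. Since $\lambda_1-\rho_k=O(\sum_{j\ge2}u_{k,j}^2)$, Lemma 4 and (19) give

$$\gamma_{k,i}-\gamma_i=O(k^{-2\delta}). \tag{20}$$

Suppose $\gamma_i<1/2$, and set $X_k=k^{\gamma_i}\exp(-k^{-\delta})U_{k,i}$. By (17) and (20),

$$X_{k+1}=(1+\theta_k)X_k+k^{\gamma_i-1}\exp(-k^{-\delta})\xi_{k,i}+O(k^{\gamma_i-2+\epsilon}),$$

where $\theta_k\sim\delta k^{-1-\delta}$. The additive terms form a convergent series and $\sum|\theta_k|<\infty$, so $X_k$ converges. Replacing $\theta_k$ by its positive part alters only finitely many remainders. Lemma 1 with $\beta=1-\gamma_i$, together with (18), shows that the limit is a.s. nonzero. This proves 1).

Suppose $\gamma_i\ge1/2$. The sign $\omega_k=\operatorname{sgn}u_{k,1}$ is predictable and eventually constant. For $X_k=k^{\gamma_i}\omega_kU_{k,i}$, equations (17), (19) and (20) give

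$$X_{k+1}-X_k=k^{\gamma_i-1}\omega_k\xi_{k,i}+O(k^{\gamma_i-3/2-\delta}).$$

Let $\Gamma_k^2=\sum_{j=1}^{k-1}j^{2\gamma_i-2}$. The accumulated remainder is $o(\Gamma_k)$ a.s.

The variables $\xi_k^*=e_i^TD_k^*(e_1)/(2d)$ are stationary ergodic martingale differences of variance $\sigma_i^2$. The field $D_k$ is odd, $\omega_ku_k\to e_1$, and $k/s_k\to1/(2d)$. So Lemma 2 gives $\omega_k\xi_{k,i}-\xi_k^*\to0$ in $L^2$. By orthogonality of martingale differences,

$$\frac{X_k}{\Gamma_k}=\frac1{\Gamma_k}\sum_{j=1}^{k-1}j^{\gamma_i-1}\xi_j^*+o_P(1).$$

We apply the martingale central limit theorem [11, Corollary 3.1]. It gives the limit $N(0,\sigma^2)$ for the row sums of a martingale difference array if the summed conditional variances tend to the constant $\sigma^2$ in probability and the summed fourth moments tend to zero. The first condition holds with $\sigma=\sigma_i$, by the ergodic theorem and summation by parts. The second holds because $\Gamma_k^{-4}\sum_{j<k}j^{4\gamma_i-4}\to0$.

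Finally, $\Gamma_k^2\sim\log k$ if $\gamma_i=1/2$, and $\Gamma_k^2\sim k^{2\gamma_i-1}/(2\gamma_i-1)$ otherwise. Since $U_k-u_k=O(k^{-1+\epsilon})$, claims 2) and 3) follow. The last assertion holds because $\gamma_2=\min_i\gamma_i$, and $\gamma_2>1/2$ is equivalent to $\lambda_2/\lambda_1<b/a$. ∎

The threshold $b/a\in(0,1)$ does not depend on $\alpha_1$ or the initial values. For Gaussian $x$ it has a simple lower bound.

**Corollary 1:** In Theorem 5, let $x$ be Gaussian. Then $b/a\ge1-(n+1)(1-\alpha_2)$. Hence the rate is $k^{-1/2}$ whenever

$$(n+1)(1-\alpha_2)<1-\lambda_2/\lambda_1 .$$

*Proof:* Write $B=B_0^*=\sum_{j\le0}c_jx_jx_j^T$, where $c_j=\alpha_2^{-j}\le1$, and put $\bar c=\sum_j c_j=1/(1-\alpha_2)$. Gaussian integration by parts in $x_j$ (Stein's identity) gives

$$E[x_j^TB^{-1}x_j]=E\big[\operatorname{tr}B^{-1}-c_j(\operatorname{tr}B^{-1})\,x_j^TB^{-1}x_j-c_j\,x_j^TB^{-2}x_j\big].$$

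All terms are integrable by Lemma 2. Multiply by $c_j$, sum over $j$, and use $c_j^2\le c_j$. This yields $n\ge(\bar c-n-1)\,na$. Jensen's inequality gives $b\ge1/\bar c$, so $b/a\ge1-(n+1)/\bar c$. ∎

For example, with $n=8$ and $\alpha_2=0.998$, it suffices that $\lambda_2/\lambda_1<0.982$.

## VII. Non-Elliptical Inputs

**Theorem 6:** Let $\lambda_1>\lambda_2$ and let $x$ be centered Gaussian. There is a law of $y$ satisfying Assumption 1 such that, for all $\alpha_1,\alpha_2\in(0,1)$ and all initial values, $w(k)/\|w(k)\|_{R_x}$ converges to $\pm v_1$ with probability zero.

*Proof:* Let $N_{k,i}$ be independent standard normal variables, and take $0<t<\sqrt{\lambda_2/6}$. Set $y_{k,i}=\sqrt{\lambda_i}N_{k,i}$ for $i\ne2$, and

$$y_{k,2}=t(N_{k,1}^3-3N_{k,1})+\sqrt{\lambda_2-6t^2}\,N_{k,2}.$$

The covariance is $\Lambda$. The map $N_k\mapsto y_k$ is a polynomial bijection with constant Jacobian determinant, so Assumption 1 holds.

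For $j\le0$, put $c_j=\alpha_1^{-j}$, $Q_j=N_{j,1}^2$ and $T_j=\sum_{l\le0,\,l\ne j}c_lQ_l$. The variables $Q_j$ and $T_j$ are independent, and $E[Q_j(Q_j-3)]=0$. Hence (13) gives

$$e_2^Th(e_1)=\frac{at}{\sqrt{\lambda_1}}\sum_jc_jE\frac{Q_j(Q_j-3)}{T_j+c_jQ_j}=-\frac{at}{\sqrt{\lambda_1}}\sum_jc_j^2E\frac{Q_j(Q_j-3)^2}{(T_j+c_jQ_j)(T_j+3c_j)}<0 .$$

Lemma 4 and (16) still apply, since they need only $x$ to be elliptical. If $u_k\to\pm e_1$, the second coordinate of the drift in (16) is asymptotic to a nonzero multiple of $1/k$. The noise and remainder series converge a.s. Thus $|U_{k,2}|\to\infty$ a.s. on this event, which is impossible because $U_k$ is bounded. ∎

This input has the same DDT system as the Gaussian input with the same covariance, for which Theorem 4 gives convergence. The DDT system alone therefore cannot decide whether the online algorithm is consistent.

## VIII. Conclusion

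Under Assumption 1, Gao's online algorithm finds a first generalized eigenvector almost surely from every nonzero initial vector. This holds without forgetting, and for elliptical inputs with any two fixed forgetting factors below one. In the second case, for a simple largest eigenvalue, comparing $\lambda_2/\lambda_1$ with $b/a$ determines the rate regime.

The results are asymptotic and the algorithm stores $O(n^2)$ numbers, so they do not replace the finite-sample, linear-memory guarantees of [3], [5]. We have not treated complex or temporally dependent inputs, or the case in which exactly one forgetting factor equals one.

## References

[1] Y. Gao, "Adaptive generalized eigenvector estimating algorithm for Hermitian matrix pencil," *IEEE/CAA J. Autom. Sinica*, 2022, doi:10.1109/JAS.2021.1003955.

[2] C. Chatterjee and V. P. Roychowdhury, "Self-organizing and adaptive algorithms for generalized eigen-decomposition," *Adv. Neural Inf. Process. Syst.*, vol. 9, pp. 396–402, 1996.

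[3] K. Bhatia, A. Pacchiano, N. Flammarion, P. L. Bartlett, and M. I. Jordan, "Gen-Oja: A two-time-scale approach for streaming CCA," arXiv:1811.08393.

[4] C. J. Li and M. I. Jordan, "Nonconvex stochastic scaled-gradient descent and generalized eigenvector problems," arXiv:2112.14738.

[5] T. Pham, A. Rinaldo, and P. Sarkar, "Streaming PCA: Averaging from a geometric perspective," arXiv:2609.23332.

[6] Q. Lu, J. Diakonikolas, and P. Wang, "Parameter-free Riemannian gradient methods for computing both extremal eigenvectors," arXiv:2612.34026.

[7] T. D. Nguyen and I. Yamada, "Adaptive normalized quasi-Newton algorithms for extraction of generalized eigen-pairs and their convergence analysis," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[8] X. Feng, X. Kong, Z. Duan, and H. Ma, "Adaptive generalized eigen-pairs extraction algorithms and their convergence analysis," *IEEE Trans. Signal Process.*, vol. 64, 2016.

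[9] S. Arora, Z. Li, and K. Lyu, "Theoretical analysis of auto rate-tuning by batch normalization," arXiv:1812.03981.

[10] R. Sikora and W. Skarbek, "Stability analysis of Oja-RLS learning rule," *Fundam. Inform.*, vol. 34, no. 4, 1998.

[11] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[12] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, 1990.

[13] O. Brandière and M. Duflo, "Les algorithmes stochastiques contournent-ils les pièges?" *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 32, 1996.

[14] O. Raimond and P. Tarrès, "Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes," arXiv:2311.02978.

[15] M. I. Gordin, "The central limit theorem for stationary processes," *Soviet Math. Dokl.*, vol. 10, 1969.

[16] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

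[17] L.-X. Zhang, "Central limit theorems of a recursive stochastic algorithm with applications to adaptive designs," arXiv:1602.05708.
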